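# Aggregating Hierarchical Clusterings and Tree Metrics: Beyond Factor 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Given several hierarchical clusterings of one set, viewed as ultrametrics, we study the problem of finding a single ultrametric that minimizes the sum of its $\ell_1$ distances to them. The best of the given clusterings is a 2-approximation, and Ailon and Charikar asked in 2005 whether this can be improved. We give a deterministic combinatorial algorithm with ratio $4/3+\varepsilon$ for $M$-level clusterings, running in polynomial time for fixed $M$ and $\varepsilon$. The same ratio holds at any depth if consecutive input distances differ by at least a fixed factor greater than 1. With no assumption on the distances, we obtain the weaker ratio $36/19<1.9$ by LP rounding. We also show that unrooted tree metrics can be aggregated within a constant factor smaller than 2.

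## 1. Introduction

We consider the problem of combining several hierarchical clusterings of a set $X$ of $n$ objects into one. A hierarchical clustering with heights is the same as an ultrametric, in which the distance between two objects is the height at which they first share a cluster. Given ultrametrics $U_1,\dots,U_k$ on $X$ with rational distances, we look for an ultrametric $U$ minimizing
$$\mathrm{cost}(U)=\frac1k\sum_{a=1}^k\|U-U_a\|_1 .$$
We denote the minimum by $\mathrm{OPT}$. The inputs may come from different linkage rules or resampled data. In phylogeny they may come from different genes, and may be general tree metrics.

By the triangle inequality, some input has cost at most $2\,\mathrm{OPT}$. This bound is tight when every input makes a few mistakes of its own, which is where aggregation should help most. Our question is therefore: *Can hierarchies be combined so as to provably beat the factor 2?*

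### 1.1. Related Work

Ailon and Charikar [1] posed this question at the end of their paper on fitting tree metrics. For flat clusterings, Ailon, Charikar and Newman [2] had obtained the ratios $11/7$ and $4/3$, and [1] asked for results of this kind for hierarchies. We know of no published ratio below 2 for the hierarchical problem. The flat problem is APX-hard even with three inputs [4].

Fitting a tree to a single dissimilarity matrix in $\ell_1$ is better understood. The $O(\log n\log\log n)$ ratio of [1] was improved to a constant by Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [6]. For ultrametrics, An, Kao, Lee and Lee [3] lowered the constant to about 25.8. Combined with the argument of our Section 3.2, their algorithm gives a ratio of about 1.98 for aggregation.

We use several known ideas.

- Returning the better of a computed solution and the best input comes from [2]. A related dichotomy is used for the Ulam median in [5].
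- Local search by cluster insertion, and its double counting analysis, were developed for flat correlation clustering in [8].
- Fixing the unambiguous clusters in advance follows the preclustering of [7].
- Our search for a good insertion uses the blockwise sampling of Goldreich, Goldwasser and Ron [9].

### 1.2. Our Results

Let $D_0<D_1<\dots<D_m$ be the distances between distinct objects that occur in the inputs. For $\Lambda\ge1$, call the instance *$\Lambda$-separated* if
$$D_t-D_0\le\Lambda\,(D_t-D_{t-1})\qquad\text{for all }1\le t\le m .$$
The $M$-level clusterings of [1] have distances in $\{1,\dots,M+1\}$ and are $M$-separated. Hierarchies whose distances are powers of 2 are 2-separated, whatever their depth.

Our first result (Theorem 1) is a $(4/3+\varepsilon)$-approximation for $\Lambda$-separated instances. Its running time is $n^{\mathrm{poly}(\Lambda/\varepsilon)}$ times a polynomial in the input size. Thus the ratio of [2] extends to these hierarchies with no loss in the number of levels. The main step is to compute the top part of an optimal hierarchy, up to a few undecided objects. Every subtree hanging from this top part is so expensive that it can be treated as one cluster of a flat problem.

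Our second result (Theorem 2) is a polynomial time $36/19$-approximation for arbitrary ultrametrics. It rounds the LP of [1], moving the solution by an amount proportional to how fractional it is.

Finally, Theorem 3 gives a ratio below 2 for arbitrary tree metrics, by a short reduction to [6].

## 2. A Local Search Approach

Put $L_t=D_t-D_{t-1}$ and $h_t=L_1+\dots+L_t$. A *hierarchy* is a sequence of partitions of $X$ at levels $0,\dots,m+1$, each refining the next. Level 0 consists of singletons and level $m+1$ is $\{X\}$. If $y^t_{ij}$ indicates that $i,j$ are separated at level $t$, the hierarchy defines the ultrametric $D_0+\sum_{t=1}^m L_ty^t_{ij}$.

**Claim 1** *Some optimal ultrametric is defined by a hierarchy.*

**Proof:** Write $\mathrm{cost}(U)$ as an integral over $z>0$. The integrand is the average number of pairs on which the partitions $\{U<z\}$ and $\{U_a<z\}$ disagree. The input partitions are constant on each interval $(D_{t-1},D_t]$. Take as level $t$ the cheapest partition that $U$ induces in this interval. These partitions are nested, and the resulting ultrametric has integrand zero outside $(D_0,D_m]$. □

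Let $w^t_{ij}$ be the fraction of inputs with $U_a(i,j)\ge D_t$. Each $w^t$ satisfies the triangle inequality, and $w^t_{ij}$ is nonincreasing in $t$. Put $g=1-2w$. For any array $f$, write
$$\langle f\rangle=\sum_{t=1}^mL_t\sum_{\{i,j\}}f^t_{ij}.$$
A hierarchy has cost $\langle w+gy\rangle=\langle1-w\rangle-\langle g(1-y)\rangle$. We call $\langle g(1-y)\rangle$ its *gain*: a pair earns $L_tg^t_{ij}$ for being together at level $t$.

Fix an optimal hierarchy $O$. Let $e^t_{ij}=w^t_{ij}$ if $O$ keeps $i,j$ together at level $t$, and $e^t_{ij}=1-w^t_{ij}$ otherwise. Then $\mathrm{OPT}=\langle e\rangle$. Averaging over the inputs gives the following.

**Claim 2** *The cost $B$ of the best input satisfies $B\le\langle2w(1-w)\rangle=2\,\mathrm{OPT}-2\langle e^2\rangle$.*

So it suffices to find a hierarchy of cost about $\mathrm{OPT}+\langle e^2\rangle$. For the rest of this section, assume $h_t\le\Lambda L_t$ for all $t$. Fix $0<\varepsilon<1$ and put $\gamma=\varepsilon/(1000\Lambda)$.

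### 2.1. The skeleton

For $p\in X$, define
$$N^t(p)=\sum_{u\in X}(1-w^t_{pu}),\qquad \beta^t(p)=\sum_{u\in X}\min\{w^t_{pu},\,1-w^t_{pu}\}.$$
We say that $p$ is *stable at level $t$*, where $1\le t\le m$, if $\beta^r(p)\le\gamma N^r(p)$ for all $t\le r\le m$. For such $p$, partition $X$ into
$$I=\{u:w^t_{pu}\le\tfrac1{10}\},\qquad J=\{u:\tfrac1{10}<w^t_{pu}<\tfrac9{10}\},\qquad F=\{u:w^t_{pu}\ge\tfrac9{10}\}.$$
We have $|J|\le10\beta^t(p)$ and $N^t(p)\le|I|+|J|+\beta^t(p)$. It follows that $N^t(p)\le2|I|$, and hence
$$\beta^t(p)\le2\gamma|I|,\qquad |J|\le20\gamma|I|\le\frac{|I|}{50\Lambda}.\tag{1}$$

**Lemma 1** *If $p$ is stable at level $t$, then its level $t$ cluster in $O$ contains $I$ and is contained in $I\cup J$.*

**Proof:** We use downward induction on $t$. The set $I$ lies in one level $t+1$ cluster of $O$. For $t=m$ this is trivial. For $t<m$ it holds because $p$ is stable at level $t+1$, where its set $I$ is at least as large.

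By the triangle inequality, pairs inside $I$ have $g^t\ge3/5$, and pairs in $I\times F$ have $g^r\le-3/5$ for all $r\le t$. Let $S$ be a level $t$ cluster of $O$ maximizing $|S\cap I|$.

Suppose $|S\cap I|\le|I|/2$. Then at least $|I|^2/4$ pairs inside $I$ are separated at level $t$. Split every cluster of level at most $t$ into its parts inside and outside $I$, and then unite $I$ at level $t$. The result is a hierarchy. Only pairs in $I\times J$ can lose gain, at most $h_t$ each. So the gain grows by at least $\frac3{20}L_t|I|^2-h_t|I||J|$, which is positive by (1). This contradicts optimality.

Hence $|S\cap I|>|I|/2$. Put $Z_1=I\setminus S$ and $Z_2=S\cap F$. Split every cluster of level at most $t$ into its parts in $Z_1$, in $Z_2$, and elsewhere. Then unite $Z_1$ with $S\setminus Z_2$ at level $t$.

Every affected pair meets $Z_1\cup Z_2$, and it can lose gain only if it also meets $J$. Each $v\in Z_1\cup Z_2$ earns at least $\frac3{10}L_t|I|$ from its pairs with $S\cap I$. It loses at most $h_t|J|\le L_t|I|/50$. Optimality forces $Z_1=Z_2=\emptyset$. Since $p\in I$, the lemma follows. □

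Call a level $t$ cluster of $O$ an *anchor* if it contains an object stable at level $t$. The top cluster $X$ is also an anchor, and level 0 clusters are not. The parent of an anchor is an anchor, so the anchors form a tree, which we call the *skeleton*.

We can compute this tree without knowing $O$. By Lemma 1 and $|J|<|I|$, two objects stable at level $t$ lie in the same anchor exactly when their sets $I$ intersect. We create one node $\mu$ for each resulting class. We choose a member $p$ of the class and call its sets $I_\mu,J_\mu$. The parent of $\mu$ is the level $t+1$ node whose class contains $p$, or the root if $t=m$. At the root we put $I_\mu=X$ and $J_\mu=\emptyset$. We write $t(\mu)$ for the level of $\mu$.

**Lemma 2** *Summing over the nodes other than the root, $E:=\sum_\mu L_{t(\mu)}|J_\mu|^2\le2\varepsilon\,\mathrm{OPT}$.*

**Proof:** Consider a level $t$ node with chosen object $p$. At most $20\beta^t(p)\le|I_\mu|/2$ objects $u\in I_\mu$ have $w^t_{pu}>1/20$. For every other $u\in I_\mu$ and every $v\in J_\mu$, we have $1/20<w^t_{uv}<19/20$, so $e^t_{uv}>1/20$.

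The sets $I_\mu$ of one level are disjoint, so each pair is counted at most twice per level. Thus $\sum_\mu L_{t(\mu)}|I_\mu||J_\mu|\le80\,\mathrm{OPT}$. By (1), $E\le1600\gamma\,\mathrm{OPT}$. □

Let $\tilde g^t_{ij}=0$ if $i,j\in J_\mu$ for some level $t$ node $\mu$, and $\tilde g^t_{ij}=g^t_{ij}$ otherwise. Replacing $g$ by $\tilde g$ changes the gain of any hierarchy by at most $E/2$.

### 2.2. Pieces and insertions

The *path* of a node $\nu$ consists of $\nu$ and its ancestors. An object $v$ *fits* $\nu$ if $v\in I_\mu\cup J_\mu$ for every $\mu$ on this path, and $v\notin I_\mu$ for every other $\mu$.

**Definition 1** A *piece* consists of a node $\nu$, a set $C$ of objects that fit $\nu$, and nested partitions of $C$ at levels $0,\dots,t(\nu)-1$. The first partition consists of singletons and the last is $\{C\}$. A *configuration* is a family of pieces whose sets partition $X$.

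A configuration defines a hierarchy. Its clusters are the clusters inside the pieces, together with one cluster $S_\mu$ for each node $\mu$, the union of the pieces attached at or below $\mu$. Note that $I_\mu\subseteq S_\mu\subseteq I_\mu\cup J_\mu$.

By Lemma 1, $O$ is a configuration. Its pieces are the clusters that are not anchors but whose parents are. In particular, every object fits some node.

For a configuration $H$, let $\nu_H(v)$ be the node of the piece containing $v$. Let $q_H(ij)$ be the sum of $L_r\tilde g^r_{ij}$ over the levels $r$ at which $i,j$ share a cluster *inside a piece*. Define $q_P$ for a single piece $P$ in the same way. Put
$$a_v(\nu)=\sum_{\substack{\mu\text{ on the path of }\nu\\ v\in J_\mu}}L_{t(\mu)}\sum_{u\in I_\mu}\tilde g^{t(\mu)}_{uv},\qquad \Phi(H)=\sum_va_v(\nu_H(v))+\sum_{\{i,j\}}q_H(ij).$$
In a cluster $S_\mu$, the pairs inside $I_\mu$ contribute a constant, and the pairs inside $J_\mu$ have $\tilde g=0$. So $\Phi(H)$ is the gain of $H$ under $\tilde g$, minus a constant. Therefore
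$$\mathrm{cost}(H)\le\mathrm{OPT}+\Phi(O)-\Phi(H)+E.\tag{2}$$

**Observation 1** *Let $\mu$ be a node of level $r\le m$ and let $i,j\in I_\mu\cup J_\mu$. If $i,j$ share a level $r$ cluster inside a piece of a configuration, then $\tilde g^r_{ij}=0$.*

Indeed, $i$ and $j$ then lie outside $S_\mu\supseteq I_\mu$, so both are in $J_\mu$. In particular, if $i,j$ both fit a node of level $t+1$, then $|q_H(ij)|\le h_t$ for every $H$.

To *insert* a piece $P$ with node $\nu$ and set $C$ into $H$, we delete the objects of $C$ from their pieces and add $P$. This increases $\Phi$ by
$$\Delta(P)=\sum_{v\in C}\big(a_v(\nu)-a_v(\nu_H(v))\big)+\sum_{\{i,j\}\subseteq C}q_P(ij)-\sum_{\{i,j\}\cap C\ne\emptyset}q_H(ij).\tag{3}$$

**Lemma 3** *For every configuration $H$, we have $\sum_{P\in O}\Delta(P)\ge\Phi(O)-\Phi(H)-\langle e^2\rangle$.*

**Proof:** By (3), the sum equals $\Phi(O)-\Phi(H)-\sum q_H(ij)$, where the last sum is over pairs lying in different pieces of $O$. Consider a term $L_r\tilde g^r_{ij}$ of such a $q_H(ij)$.

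If $O$ keeps $i,j$ together at level $r$, it does so in an anchor, and the term vanishes by Observation 1. Otherwise $g^r_{ij}=2e^r_{ij}-1\le(e^r_{ij})^2$, and so $\tilde g^r_{ij}\le(e^r_{ij})^2$. □

### 2.3. Finding a good insertion

We need the sampling argument of [9] in a form that allows arbitrary unary terms.

**Claim 3** *Suppose the elements of a set $W$ are to be given labels from a set of size $K$. The objective is a sum of unary terms and pair terms, and each pair term has absolute value at most 1. For $0<\zeta<1/2$, a labeling within $4\zeta|W|^2$ of the maximum can be found deterministically with $(|W|+K)^{\mathrm{poly}(K/\zeta)}$ operations.*

**Proof:** If $|W|\le1/\zeta$, try all labelings. Otherwise split $W$ into at most $\lceil1/\zeta\rceil$ blocks of size at most $2\zeta|W|$. Start from an optimal labeling and process the blocks in turn.

For a block $A$, an element $v\in A$ and a label for $v$, consider the sum of the pair terms between $v$ and $W\setminus A$ under the current labeling. Estimate all these sums from one sample of $Q=\lceil K/\zeta^2\rceil$ independent uniform elements of $W\setminus A$. Each estimate has variance at most $|W|^2/Q$. So the expected largest error over the labels of $v$ is at most $\zeta|W|$.

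Fix a sample for which these largest errors sum to at most $\zeta|A||W|$. Give each $v\in A$ the label maximizing its unary term plus its estimate. The objective drops by at most $2\zeta|A||W|+|A|^2\le4\zeta|A||W|$.

The final labeling is determined by the samples and their labels at the time of use. We enumerate all possibilities. □

Let $c(v)=\sum_tL_t\sum_{u\neq v}e^t_{uv}$ and $c(C)=\sum_{v\in C}c(v)$. Then $c(X)=2\,\mathrm{OPT}$.

**Lemma 4** *Given $H$, we can find an insertion, possibly empty, of value $\Delta^*\ge0$ such that*
$$\Delta(P)\le|C|\,\Delta^*+\varepsilon\,c(C)$$
*for every piece $P$ of $O$, where $C$ is the set of $P$. The time is $n^{\mathrm{poly}(\Lambda/\varepsilon)}$ times a polynomial in the input size.*

**Proof:** Put
$$\eta=\frac{\varepsilon\gamma}{32\Lambda^2},\qquad R=\lceil8\Lambda\ln(1/\eta)\rceil,\qquad K=\Big\lceil\frac{1+\Lambda\ln(1/\eta)}{\eta}\Big\rceil,\qquad \zeta=\frac{\eta^3}{128\Lambda^2R^2}.$$

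*The search.* We try the empty insertion and all pieces with one object. Next, consider each node $\nu$ of level $t+1\ge2$. Call $u,v$ *neighbors* if $1-w^t_{uv}\ge1/(4\Lambda)$. For each set of at most $R$ objects, let $W$ consist of those of their neighbors that fit $\nu$.

For each such $W$, try every rooted tree with at most $K$ nodes, placed at consecutive positive levels with the root at level $t$. Label each element of $W$ either "out" or with a node of this tree. An object labeled with a node belongs to the clusters of that node and its ancestors, and is a singleton below. Thus a labeling describes a piece attached at $\nu$.

By (3), its value is a sum of unary terms and pair terms. The pair term is $q_P(ij)+q_H(ij)$ if neither object is out, and zero otherwise. By Observation 1, its absolute value is at most $2h_t$. We apply Claim 3 after scaling, and return the best insertion found over all choices.

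*The analysis.* Let $P$ be a piece of $O$ attached at a node $\nu$ of level $t+1$. Write $s=|C|$ and $h=h_t$. The case $s=1$ is immediate, so assume $s\ge2$.

We first show that $P$ is expensive. No $v\in C$ is stable at level $t$, so $\beta^r(v)>\gamma N^r(v)$ for some $r\ge t$. Put $z=\sum_{u\neq v}e^r_{uv}$. Then $z\ge\beta^r(v)$ and $N^r(v)\ge s-z$, so $z\ge\gamma s/2$. Also $L_r\ge h_r/\Lambda\ge h/\Lambda$. Summing over $v\in C$ gives
$$hs^2\le\frac{2\Lambda}{\gamma}\,c(C).\tag{4}$$

Next we show that every $v\in C$ has many neighbors in $C$. Let $\sigma=\sum_{u\in C\setminus\{v\}}(1-w^t_{uv})$. Isolating $v$ at all levels up to $t$ cannot improve $O$. Since $g^r\le1-w^t$ for $r<t$, this gives
$$L_t\big(2\sigma-(s-1)\big)+(h-L_t)\,\sigma\ge0.$$
Hence $1+\sigma\ge s/(\Lambda+1)\ge s/(2\Lambda)$. So $v$ has at least $s/(4\Lambda)$ neighbors in $C$, counting itself.

For $C'\subseteq C$, compare $P$ with its restriction $P'$ to $C'$ and the one-object pieces at $\nu$ for the objects of $C\setminus C'$. By (3), $\Delta(P)$ exceeds the sum of their values by the sum of $q_P(ij)+q_H(ij)$ over the pairs of $C$ not contained in $C'$. Thus
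$$\Delta(P)\le\Delta(P')+|C\setminus C'|\,(\Delta^*+2hs).\tag{5}$$

Call $v\in C$ *heavy* if $N^t(v)>s/\eta$, and *light* otherwise. A heavy object has $c(v)\ge L_t(s/\eta-s)\ge hs/(2\Lambda\eta)$. If at least $s/(8\Lambda)$ objects are heavy, then
$$2hs^2\le32\Lambda^2\eta\,c(C)\le\varepsilon\,c(C),$$
and (5) with $C'=\emptyset$ proves the lemma.

Otherwise every object of $C$ has at least $s/(8\Lambda)$ light neighbors in $C$. The neighbors of $R$ random light objects then cover all but $\eta s$ objects of $C$ in expectation. Fix a choice that achieves this. A light object has at most $4\Lambda s/\eta$ neighbors, so the corresponding set $W$ has $|W|\le4\Lambda Rs/\eta$. Take $C'=C\cap W$.

Below the top cluster of $P'$, break into singletons every cluster with fewer than $\eta s$ objects, and every cluster at a level $r$ with $h_r\le\eta h$. This changes $\Delta(P')$ by at most $\eta hs^2$. Since $h_{r-1}\le(1-1/\Lambda)h_r$, at most $1+\Lambda\ln(1/\eta)$ levels retain unbroken clusters, and each retains at most $1/\eta$.

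The resulting piece is therefore described by a labeling for one of the trees we try. By Claim 3,
$$\Delta(P')\le\Delta^*+\eta hs^2+8\zeta h|W|^2\le\Delta^*+2\eta hs^2.$$
Since $C'\ne\emptyset$, (5) gives $\Delta(P)\le s\Delta^*+4\eta hs^2$. By (4), the last term is at most $\varepsilon\,c(C)$. □

### 2.4. The algorithm

```
HIERARCHY-SEARCH(U_1, ..., U_k)
(1) let B be the cost of the best input; if B = 0 return that input
(2) compute the skeleton
(3) let H attach each object, as its own piece, to a node it fits
(4) repeat ceil( n ln(2 n^2 h_m / (ε B)) ) times
        perform the insertion found by Lemma 4
(5) return the better of H and the best input
```

**Figure 1. Algorithm HIERARCHY-SEARCH.**

**Theorem 1** *For $\Lambda$-separated instances and $0<\varepsilon<1$, there is a deterministic $(4/3+\varepsilon)$-approximation algorithm for aggregating ultrametrics. It runs in time $n^{\mathrm{poly}(\Lambda/\varepsilon)}$ times a polynomial in the input size.*

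**Proof:** Consider the algorithm of Figure 1, and put $T=\Phi(O)-\langle e^2\rangle-2\varepsilon\,\mathrm{OPT}$. Summing Lemma 4 over the pieces of $O$ and applying Lemma 3 gives $n\Delta^*\ge T-\Phi(H)$.

So each round multiplies $\max\{T-\Phi(H),0\}$ by at most $1-1/n$. Initially this quantity is at most $n^2h_m$. After step (4), which has polynomially many rounds, it is at most $\varepsilon B/2\le\varepsilon\,\mathrm{OPT}$. By (2) and Lemma 2,
$$\mathrm{cost}(H)\le(1+5\varepsilon)\,\mathrm{OPT}+\langle e^2\rangle.$$
By Claim 2, the output costs at most
$$\tfrac23\,\mathrm{cost}(H)+\tfrac13B\le\big(\tfrac43+4\varepsilon\big)\mathrm{OPT}.$$
It remains to run the algorithm with $\varepsilon/4$ in place of $\varepsilon$. □

## 3. Arbitrary Distances

We now drop the separation assumption. We use the constraints of the LP in [1], with the aggregation objective:
$$\text{minimize }\ \langle w+x-2wx\rangle\quad\text{subject to}\quad x^t_{il}\le x^t_{ij}+x^t_{jl},\quad x^t_{ij}\ge x^{t+1}_{ij},\quad0\le x^t_{ij}\le1.$$
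Here $x^t$ is symmetric with zero diagonal. Every hierarchy is a feasible solution whose value is its cost. So the optimal value $\mathrm{LP}$ is at most $\mathrm{OPT}$.

### 3.1. Rounding by mean square linkage

As in [3, 6], we build the hierarchy from the bottom up. The merging rule is shown in Figure 2.

```
SQUARE-LINKAGE(x)
(1) start with singleton clusters
(2) for t = 1, ..., m
        while two clusters A, A' satisfy
              (average of (x^t_ij)^2 over i in A, j in A') <= 1/20
            merge A and A'
        record the current partition as level t
```

**Figure 2. Algorithm SQUARE-LINKAGE.**

**Lemma 5** *For every feasible $x$, the hierarchy $y$ produced by SQUARE-LINKAGE satisfies, at every level $t$,*
$$\sum_{\{i,j\}}|y^t_{ij}-x^t_{ij}|\le18\sum_{\{i,j\}}x^t_{ij}(1-x^t_{ij}).$$

**Proof:** Fix $t$ and write $x$ for $x^t$. A *group* is a singleton or a cluster formed by the end of iteration $t$. A *block* is a product $G\times G'$ of disjoint groups. Expectations refer to a uniform pair of the block, and $\bar x=\mathbb E\,x$.

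LP distances do not increase with the level. So $\mathbb E\,x^2\le1/20$ on the block of every merge performed so far. The pairs inside a group are partitioned into such blocks. Hence the mean of $x^2$ over two independent members of any group is at most $1/20$.

Draw $i,i'$ from $G$ and $j,j'$ from $G'$ independently. The Efron–Stein inequality and the triangle inequality give
$$\mathrm{Var}(x)\le\tfrac12\mathbb E(x_{ij}-x_{i'j})^2+\tfrac12\mathbb E(x_{ij}-x_{ij'})^2\le\tfrac12\mathbb E\,x_{ii'}^2+\tfrac12\mathbb E\,x_{jj'}^2\le\tfrac1{20}.\tag{6}$$

Suppose $G$ was formed by merging $A$ and $A'$. The means of $x$ on $A\times G'$ and $A'\times G'$ differ by at most its mean on $A\times A'$, which is at most $1/\sqrt{20}$. So both are within $1/\sqrt{20}$ of $\bar x$.

Let $z_\pm=\frac14\pm\frac1{\sqrt{80}}$ be the roots of $z^2+\frac1{20}=\frac z2$. Note that $z_+-z_-=1/\sqrt{20}$. We claim that on every block,
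$$\bar x\le z_+\quad\Longrightarrow\quad\mathbb E\,x^2\le\bar x/2.\tag{7}$$
This is a stopping time argument of John–Nirenberg type. If $z_-\le\bar x\le z_+$, then (7) follows from (6). If $\bar x<z_-$ and the block is a single pair, it is trivial. Otherwise $\bar x<z_-$ and we can split one side into the two groups that formed it. Both smaller blocks have mean at most $z_+$, so (7) follows by induction.

The same proof applies to $1-x$. In terms of $x(1-x)$, we have shown that
$$\mathbb E\,x(1-x)\ge\bar x/2\ \text{ if }\bar x\le z_+,\qquad \mathbb E\,x(1-x)\ge(1-\bar x)/2\ \text{ if }\bar x\ge1-z_+.$$

We now prove the lemma block by block. Pairs with $y^t=0$ are partitioned into blocks of merges. These have $\bar x\le1/\sqrt{20}<z_+$, so $\bar x\le2\,\mathbb E\,x(1-x)$.

Pairs with $y^t=1$ are partitioned into products of level $t$ clusters. On these blocks $\mathbb E\,x^2>1/20$, and we need $1-\bar x\le18\,\mathbb E\,x(1-x)$. There are three cases.

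- If $\bar x\le z_+$, then (7) gives $\bar x>1/10$. So $1-\bar x<9\bar x\le18\,\mathbb E\,x(1-x)$.
- If $\bar x\ge1-z_+$, then $1-\bar x\le2\,\mathbb E\,x(1-x)$.
- Otherwise, (6) gives $\mathbb E\,x(1-x)\ge z_+(1-z_+)-\frac1{20}>\frac1{18}$. □

**Theorem 2** *There is a deterministic polynomial time $36/19$-approximation algorithm for aggregating arbitrary ultrametrics.*

**Proof:** Apply SQUARE-LINKAGE to an optimal LP solution $x$, and return the better of its output $y$ and the best input. For numbers $w,x\in[0,1]$ and $y\in\{0,1\}$, we have
$$18(w+x-2wx)-(w+y-2wy)-17w(1-w)\ \ge\ \tfrac{18}{17}\big(18x(1-x)-|y-x|\big).$$
For $y=0$, the left side minus the right side is $(17w-18x)^2/17$. The case $y=1$ follows on replacing $w,x,y$ by $1-w,1-x,1-y$.

Sum this inequality over pairs and levels with weights $L_t$. The right side becomes nonnegative by Lemma 5. With Claim 2, we get
$$\mathrm{cost}(y)+\tfrac{17}2B\le18\,\mathrm{LP}.$$
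Hence $\min\{\mathrm{cost}(y),B\}\le\frac{36}{19}\mathrm{LP}$. □

### 3.2. Aggregating tree metrics

Now let the inputs and the output be tree metrics on $X$, with the same cost function. We use the main theorem of [6]: for an absolute constant $\alpha$, given positive distances $D$ on the pairs of $X$, one can find in polynomial time a tree metric whose $\ell_1$ distance from $D$ is at most $\alpha$ times the minimum.

**Theorem 3** *Tree metrics can be aggregated in polynomial time within a factor $2-1/(2\alpha+1)$.*

**Proof:** Let $D(i,j)$ be a median of the $k$ input distances between $i$ and $j$. Let $T$ be the tree metric that [6] fits to $D$. We return the better of $T$ and the best input.

Let $T^*$ be optimal, and put $b=\|D-T^*\|_1$. Since $D$ minimizes the cost over all vectors,
$$\mathrm{cost}(T)\le\mathrm{cost}(D)+\|T-D\|_1\le\mathrm{OPT}+\alpha b.$$

Let $e_{ij}(z)$ be the fraction of inputs whose distance between $i$ and $j$ lies on the opposite side of $z$ from $T^*(i,j)$. As in Claim 2,
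$$\mathrm{OPT}=\sum_{\{i,j\}}\int e_{ij}(z)\,dz,\qquad B\le2\,\mathrm{OPT}-2\sum_{\{i,j\}}\int e_{ij}(z)^2\,dz.$$
For $z$ strictly between $D(i,j)$ and $T^*(i,j)$, we have $e_{ij}(z)\ge1/2$. So $B\le2\,\mathrm{OPT}-b/2$. Averaging the bounds on $\mathrm{cost}(T)$ and $B$ with weights $1$ and $2\alpha$ cancels $b$ and gives the claimed ratio. □

## 4. Conclusion

The factor 2 can be beaten for all ultrametrics and all tree metrics, which answers the question of [1]. We prove the ratio $4/3+\varepsilon$ in polynomial time only for bounded $\Lambda$, and we do not know whether any of our ratios is optimal.

The main open problem is to remove the separation assumption from Theorem 1. Without it, the small clusters at the bottom of a piece can outweigh its top levels, and the piece no longer has a short approximate description. It would also be interesting to obtain a ratio well below 2 for unrooted trees, and to treat other $\ell_p$ norms.
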